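\documentclass[a4paper,11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Hess}{\mathrm{Hess}\,}
\newcommand{\gap}{\mathrm{gap}}

\title[Molecular dynamics on polynomial time scales]{Molecular dynamics with approximate forces is statistically accurate on polynomial time scales for almost every many-body crystal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider an infinite crystal with bounded forces and smooth many-body interactions that decay like a high power $a$ of their range. For almost every such interaction, in the sense of prevalence, \emph{every} force field with range $R$, bounded $C^2$ norm and mean error $\varepsilon$, started from the exact Gibbs state and integrated with time step $\tau$, reproduces the law of local trajectories up to time $T\ge1$ with the error $\mathcal O\big(T^{13a}R^{-1}+R^b(\sqrt\varepsilon+\tau)\big)$, where $b$ is an absolute constant. For random feature networks with a suitable frequency distribution this gives an algebraic convergence rate whose constant is polynomial in time. Neither ergodicity nor hyperbolicity is assumed. The proof combines a Wegner estimate for the Jacobi operator with a non-recurrence property that follows from conservation of momentum.
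\end{abstract}

\maketitle

\section{Approximate force fields for an infinite crystal}

Neural network potentials \cite{BP} are used in simulations that last far longer than the time in which a force error destroys the individual trajectory. Huang, Plech\'a\v c, Sandberg and Szepessy \cite{HPSS} proved that random feature networks with $K$ nodes and $J$ data points approximate correlation observables with the error $\mathcal O((K^{-1}+J^{-1/2})^{1/2})$, for a fixed time and a fixed number of particles. Their proof compares trajectories with equal initial data, so its constant grows exponentially in time, and it covers only times logarithmic in the accuracy. We prove, for typical interactions and in the thermodynamic limit, that the statistics stay accurate for times that grow like a power of the inverse error.

The atoms have unit mass and are labelled by $i\in\Z^3$, with displacements $x_i\in\R^3$ and momenta $p_i\in\R^3$. Let $Q_r:=\Z^3\cap[-r,r]^3$, and let $D_ix:=(x_{i+j}-x_i)_{j\in\Z^3}$ be the environment of atom $i$. The dynamics is
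\begin{equation}\label{ham}
\dot x_i=p_i\,,\qquad \dot p_i=F_i(x):=-\nabla_{x_i}V(x)\,,
\end{equation}
with the formal potential
\[
V(x):=\sum_{i\in\Z^3}\Big(v_e(D_ix)+\sum_{\ell=1,2,4,\dots}v_\ell(D_ix)\Big)\,.
\]
Here $v_e(y)$ is a fixed confining term that depends on $(y_j)_{j\in Q_1}$, and $v_\ell(y)$ depends on $(y_j)_{j\in Q_\ell}$. The interaction $v=(v_\ell)$ belongs to the Banach space $\mathcal B$ with the norm
\[
\|v\|:=\sup_\ell\,\ell^{a}\|v_\ell\|_{C^s}\,.
\]
Derivatives are measured as multilinear forms in the maximum norm $|\cdot|_\infty$. We write $F^R$ for the force obtained by omitting the terms with $\ell>R$. Then
\begin{equation}\label{tail}
\|F_0-F^R_0\|_{C^{s-1}}\le C\|v\|R^{3-a}\,.
\end{equation}
Under the assumptions below the forces are bounded and Lipschitz in $|\cdot|_\infty$, so Picard iteration solves \eqref{ham} for all initial data.

A \emph{Gibbs state} $\mu$ at inverse temperature $\beta$ is a probability measure for $z=(x,p)$, with $x$ taken modulo constants, that has three properties. It is invariant under lattice translations, it satisfies $\E_\mu|x_j-x_0|<\infty$, and the conditional density of the atoms in any finite cube, given the others, is proportional to $e^{-\beta(|p|^2/2+V)}$. Such states exist because the periodic Gibbs measures have bounded energy per atom and hence are tight, compare \cite{FS}. They need not be unique.

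An \emph{approximate force field of range $R$} has the form $\bar F_i(x)=\bar F_0(D_ix)$, where $\bar F_0(y)$ depends on $(y_j)_{j\in Q_R}$. It need not be a gradient. Its error is
\[
\varepsilon:=\E_\mu|\bar F_0-F_0|\,,
\]
and its dynamics is
\begin{equation}\label{approx}
\mathrm d\bar x_i=\bar p_i\dd t\,,\qquad \mathrm d\bar p_i=\bar F_i(\bar x)\,\nu_\tau(\mathrm dt)\,.
\end{equation}
For $\tau=0$ we let $\nu_0$ be Lebesgue measure. For $1/\tau\in\mathbb N$ we let $\nu_\tau:=\tau\sum_{k\ge0}\delta_{(k+1/2)\tau}$, which gives the St\"ormer--Verlet method. Both \eqref{ham} and \eqref{approx} are started from $\mu$.

A \emph{path observable} on $Q_R\times[0,T]$ is a function $g$ of the path
\[
\big(x_j(t)-x_0(0),\,p_j(t)\big)\,,\qquad j\in Q_R\,,\quad 0\le t\le T\,,
\]
that takes values in $[0,1]$ and is $1$-Lipschitz in the supremum norm. We want to know how fast
\[
\mathcal D_{R,T}:=\sup_g\big|\E_\mu[g(z)]-\E_\mu[g(\bar z)]\big|
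\]
can grow with $T$. This distance controls in particular the error of the correlation observables
\[
\mathcal C_{AB}(t):=\E_\mu\big[A(z(t))B(z(0))\big]\,,\qquad
\bar{\mathcal C}_{AB}(t):=\E_\mu\big[A(\bar z(t))B(\bar z(0))\big]\,,
\]
where $A$ and $B$ are bounded Lipschitz functions of finitely many of the variables $x_j-x_0$ and $p_j$.

\begin{theorem}\label{thm:main}
There are absolute constants $a_0$ and $b$ with the following property. Assume that
\begin{description}
\item[{\rm (i)}] $s\ge3$ and $a\ge\max(s,a_0)$ are integers,
\item[{\rm (ii)}] $v_e$ has bounded continuous derivatives of orders $1,\dots,s$, and $v_e(y)\ge c_e\sum_{j\in Q_1}|y_j|-C_e$ with $c_e>0$,
\item[{\rm (iii)}] $v=v^0+\sigma w$, where $v^0\in\mathcal B$ and $\sigma>0$ are arbitrary and $w\in\mathcal B$ is the Gaussian Fourier series \eqref{probe}, whose law depends only on $s$ and $a$.
\end{description}
Fix $\beta>0$. Then, for almost every $w$, for every Gibbs state $\mu$ of $V$ and every $M>0$ there is a constant $C$ such that
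\begin{equation}\label{main}
\mathcal D_{R,T}\le C\Big(\frac{(1+T)^{13a}}{R}+R^{b}\big(\sqrt\varepsilon+\tau\big)\Big)
\end{equation}
for all $T>0$, all $R\ge1$, all time steps $\tau$, and all approximate force fields of range $R$ with $\|\bar F_0\|_{C^2}\le M$.
\end{theorem}

The interaction $w$ is drawn once and is the same at every site, so \eqref{ham} is deterministic, autonomous and translation invariant. That the conclusion holds almost surely for every $v^0$ is what we mean by ``almost every interaction''. This is the notion of prevalence \cite{HSY}. The exceptional set does not depend on $\bar F$, which may therefore be chosen with full knowledge of $v$.

If the range of $\bar F$ is at most $R=(\sqrt\varepsilon+\tau)^{-1/(b+1)}$, then \eqref{main} is small for
\[
1+T\ll(\sqrt\varepsilon+\tau)^{-1/(13a(b+1))}\,.
\]
By \eqref{tail} and our choice $a_0\ge2b+5$, such force fields exist for arbitrarily small $\varepsilon$. The proof also shows that it is enough to move the atoms in a cube of side $\mathcal O(R^2)$.

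We now apply this to random feature networks. Suppose that $v_\ell(y)=\int e^{\mathrm i\omega\cdot y}\,\widehat v_\ell(\mathrm d\omega)$, where $\omega=(\omega_j)$ is supported in $Q_\ell$, and write $|\omega|_1:=\sum_j|\omega_j|$. As in \cite{HPSS}, we assume a sampling distribution $\rho$ that dominates the Fourier transform:
\begin{equation}\label{rho}
\sum_\ell|\widehat v_\ell|\le\tilde C\rho\,,\qquad \int|\omega|_1^6\,\rho(\mathrm d\omega)<\infty\,.
\end{equation}
If $s\ge7$ and such a $\rho$ exists for $v^0$, then almost surely one exists for $v$, see Section~\ref{sec:probe}. Draw $\omega^1,\dots,\omega^K$ from $\rho$ and configurations $x^1,\dots,x^J$ from $\mu$, all independently. Let $\bar F$ be the force of the site energy
\[
v_e(y)+\mathrm{Re}\sum_{k=1}^K\eta_ke^{\mathrm i\omega^k\cdot y}\,,
\]
where the amplitudes solve
\begin{equation}\label{train}
\min\Big\{\frac1J\sum_{j=1}^J|\bar F_0(x^j)-F_0(x^j)|^2\ :\ |\eta_k|\le\frac{\tilde C}K\,,\ \ \eta_k=0\text{ unless }\mathrm{supp}\,\omega^k\subset Q_R\Big\}\,.
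\end{equation}

\begin{theorem}\label{thm:rf}
Let $v$ be an interaction for which the conclusion of Theorem~\ref{thm:main} holds, and assume \eqref{rho}. Put $\Delta_*:=(K^{-1}+J^{-1/2})^{1/4}+\tau$, and let $R$ be the smallest number in $\{1,2,4,\dots\}$ with $R\ge\Delta_*^{-1/(b+1)}$. Then the network trained by \eqref{train} satisfies
\[
\E\Big[\sup_{0\le t\le T}|\mathcal C_{AB}(t)-\bar{\mathcal C}_{AB}(t)|\Big]\le C(1+T)^{13a}\,\Delta_*^{1/(b+1)}\,,
\]
where the expectation is over the frequencies and the data, and $C$ is independent of $K$, $J$, $\tau$ and $T$.
\end{theorem}

Why chaotic simulations give correct statistics is an old question, see \cite{Frenkel}. Tupper formulated it as a conjecture on approximation in distribution for a particular particle system \cite{Tupper1}, and related it to a weak form of shadowing \cite{Tupper2}. Theorem~\ref{thm:main} is a statement of that kind for a different class of systems. Shadowing is known to justify long-time averages under hyperbolicity assumptions \cite{Reich}. Without them, it has been verified by computer for individual orbits \cite{GHYS,CKP}, and it can break down quickly \cite{DGSY}. Perturbing a system along an orbit is a standard way to prove generic properties. Close returns of the orbit are the main obstacle, as in the stretched exponential estimates of Kaloshin and Hunt \cite{KH}. Typical elements of Banach spaces of many-body interactions have long been studied in equilibrium theory \cite{Israel}.

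Our proof has three ingredients. First, we compare trajectories with equal end positions, so that the error is governed by the distance from zero to the spectrum of a self-adjoint operator. We bound this distance by Wegner's monotonicity argument from the theory of disordered systems \cite{Wegner}. Second, this argument requires that no atomic environment is repeated along a trajectory. We prove this by observing that the centre of mass of a large block of atoms moves almost freely, so that it acts as a clock. Third, a high moment estimate makes the bound uniform in the boundary condition, which gives the result for every Gibbs state.

Section~\ref{sec:tools} presents these tools and states the spectral estimate, Theorem~\ref{thm:gap}. Section~\ref{sec:proofs} contains the proofs and ends with remarks on their scope.

\section{Overview of the tools}\label{sec:tools}

\subsection{An error representation with fixed end positions}

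Let $f$ and $\bar f$ be maps of $\R^{2d}$, with points $z=(x,p)$, and let $T$ be a positive integer. In this subsection subscripts denote time. For $\mathbf z=(z_0,\dots,z_T)$ define
\[
\Phi(\mathbf z):=\big(x_0,\ x_T,\ z_1-f(z_0),\ \dots,\ z_T-f(z_{T-1})\big)\,,
\]
and define $\bar\Phi$ in the same way from $\bar f$. The following lemma is the usual Newton argument for shadowing \cite{CKP}, together with an estimate of the Jacobian. All norms in it are maximum norms.

\begin{lemma}\label{lem:shadow}
Let $f,\bar f\in C^2$ have second derivatives bounded by $C_0\ge1$, and let $\kappa\ge1$ and $\Delta>0$ satisfy $16C_0\kappa^2\Delta\le1$. Fix $x_0$. Let $\mathcal U$ be an open set of momenta $p_0$ whose $f$-orbits $\mathbf z$ satisfy
\[
\|\Phi'(\mathbf z)^{-1}\|\le\kappa\,,\qquad |\bar f(z_k)-f(z_k)|\le\Delta\,,\qquad\|\bar f'(z_k)-f'(z_k)\|\le\Delta\qquad(k<T)\,.
\]
Then there is an injective $C^1$ map $h:\mathcal U\to\R^d$ such that the $\bar f$-orbit of $(x_0,h(p_0))$ is within $2\kappa\Delta$ of $\mathbf z$, and
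\[
|\det h'|\ge1-6C_0d(T+1)\kappa^2\Delta\,.
\]
\end{lemma}

\begin{proof}
On the ball of radius $4\kappa\Delta$ around $\mathbf z$, both $\Phi'(\mathbf z)^{-1}\Phi'$ and $\Phi'(\mathbf z)^{-1}\bar\Phi'$ are within $5C_0\kappa^2\Delta<1/2$ of the identity. Hence $\Phi$ and $\bar\Phi$ are injective there, and
\[
\mathbf y\mapsto\mathbf y-\Phi'(\mathbf z)^{-1}\big(\bar\Phi(\mathbf y)-\Phi(\mathbf z)\big)
\]
is a contraction of the ball of radius $2\kappa\Delta$. Its fixed point $\bar{\mathbf z}$ is an $\bar f$-orbit with the same end positions as $\mathbf z$. Put $h(p_0):=\bar p_0$. Uniqueness in the larger ball and the implicit function theorem give $h\in C^1$. Two $f$-orbits with the same $\bar{\mathbf z}$ are within $4\kappa\Delta$ of each other and have the same value of $\Phi$, so they coincide.

The change of variables from $\mathbf z$ to $z_0$ and the residuals $z_{k+1}-f(z_k)$ has determinant one. Thus $|\det\Phi'|=|\det\partial x_T/\partial p_0|$, and similarly for $\bar\Phi$. Differentiation of $\bar x_T(h(p_0))=x_T(p_0)$ gives
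\[
|\det h'|=\big|\det\big(\Phi'(\mathbf z)^{-1}\bar\Phi'(\bar{\mathbf z})\big)\big|^{-1}\ge(1+3C_0\kappa^2\Delta)^{-2d(T+1)}\,,
\]
which implies the claim.
\end{proof}

\subsection{The Gaussian Fourier series}\label{sec:probe}

Let $m:=2000a$, and put $w_\ell:=0$ for $\ell<4m$. For larger dyadic $\ell$, choose $2m$ disjoint cubes $U_\alpha^\pm\subset Q_{\ell/2}$, $\alpha=1,\dots,m$, each with $n_\ell:=\lfloor\ell/(2m)\rfloor^3$ sites, and choose sites $k_\alpha^\pm\in U_\alpha^\pm$. With $y_k^1$ the first component of $y_k$, define
\[
\Theta^\alpha(y):=\frac1{\sqrt{2n_\ell}}\Big(\sum_{k\in U_\alpha^+}y_k^1-\sum_{k\in U_\alpha^-}y_k^1\Big)\,,\qquad
\Xi^\alpha(y):=y^1_{k_\alpha^+}-y^1_{k_\alpha^-}\,.
\]
The \emph{label} of the environment $y$ is $\theta(y):=(\Theta,\Xi)$ modulo one, a point in $(\R/\Z)^{2m}$ with the maximum distance. The clocks $\Theta$ will distinguish different times, and the variables $\Xi$ will distinguish different atoms at the same time.

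Let $(\chi_n)$ be a smooth nonnegative partition of unity on $(\R/\Z)^{2m}$, made of $\ell^{2m}$ translates of a fixed bump function scaled to have support of diameter $2/\ell$. Let $\psi$ run through the functions $1$, $\cos y_\iota$ and $\sin y_\iota$, where $y_\iota$ runs through the scalar components of $(y_j)_{j\in Q_\ell}$. Define
\begin{equation}\label{probe}
w_\ell(y):=\ell^{-3m}\sum_{n,\alpha,\psi}\chi_n\big(\theta(y)\big)\,\xi_{n\alpha\psi}\big(\Theta^\alpha(y)\big)\,\psi(y)\,.
\end{equation}
The $\xi_{n\alpha\psi}$, for all indices and all $\ell$, are independent copies of $\sum_{k\in\Z}(1+|k|)^{-s-1}Z_ke_k$, where the $Z_k$ are independent standard normal variables and $(e_k)$ is the real trigonometric basis on $\R/\Z$. The $s$-th derivative of this series has the regularity of Brownian motion, so $\E\|\xi_{n\alpha\psi}\|_{C^s}<\infty$. For fixed $\ell$, the family $\xi=(\xi_{n\alpha\psi})$ has the Cameron--Martin space $\mathcal H:=\bigoplus_{n,\alpha,\psi}H^{s+1}(\R/\Z)$.

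The sum \eqref{probe} has $\mathcal O(\ell^{2m+3})$ terms, and each derivative costs a factor $\mathcal O(\ell^{5/2})$. Hence
\[
\E\|w_\ell\|_{C^s}\le C\ell^{-m+3+3s}\le C\ell^{-a-1}\,,
\]
and $w\in\mathcal B$ almost surely. The norm $\int(1+|\omega|_1)^6|\widehat w_\ell|(\mathrm d\omega)$ is submultiplicative, so for $s\ge7$ the same count bounds its expectation by $C\ell^{-m+30}$. This is summable, which proves the statement following \eqref{rho}.

\subsection{The spectral estimate}

We always take $a\ge\max(s,100)$. For dyadic $R$ define
\begin{equation}\label{scales}
L:=R^2\,,\qquad\ell\text{ dyadic with }L^4\le\ell^a<2^aL^4\,,\qquad T_R:=\lfloor\ell^{1/100}\rfloor\,.
\end{equation}
For large $R$ we have $\ell\le R$. Freeze the atoms outside $Q_L$ at positions $X$, and let the atoms in $Q_L$ move with the force $F^R$. This is a Hamiltonian system with $d:=3|Q_L|$ degrees of freedom, a potential $V_R^X$ and an invariant Gibbs measure $\mu_R^X$. It depends only on the $X_j$ with $j\in Q_{2L}$. The Jacobi operator of a trajectory is
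\[
H:=-\partial_t^2-\Hess V_R^X\big(x(t)\big)
\]
on $L^2([0,T_R];\R^d)$, with Dirichlet boundary conditions. We write $\gap(H)$ for the distance from zero to its spectrum.

\begin{theorem}\label{thm:gap}
There is an absolute constant $b_1$ such that, under the assumptions of Theorem~\ref{thm:main}, the following holds for almost every $w$. For all sufficiently large dyadic $R$, and all $X$ with $|X_j|\le e^L$ on $Q_{2L}\setminus Q_L$,
\[
\mu_R^X\big(\gap(H)\le L^{-b_1}\big)\le L^{-1}\,.
\]
\end{theorem}

The gap is produced by the terms of range $\ell$, and $\ell$ is a small power of $R$. It is therefore much larger than the omitted terms \eqref{tail}. This is what allows us to compare $F^R$ with $F^{2R}$ and sum over all scales.

\section{Proofs of the theorems}\label{sec:proofs}

The letter $c$ denotes \emph{absolute} exponents, which may change from line to line. Constants $C$ may depend on $s,a,\sigma,\beta,v_e$ and on a bound for $\|v\|$, and from Section~\ref{sec:mainproof} on also on $M$ and $\mu$. We take $R$ large in terms of these quantities, so that any such constant is at most $L$. By \eqref{scales} and $s\le a$, we have $\ell^m\le L^c$ and $\ell^s\le L^c$.

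\subsection{Proof of Theorem \ref{thm:gap}}

There are five steps:
\begin{description}
\item[\it Step 1] shows that labels are not repeated along typical trajectories;
\item[\it Step 2] constructs a variation of $w_\ell$ that changes the Hessian along a path but not the force;
\item[\it Step 3] shows that this variation moves every small eigenvalue;
\item[\it Step 4] derives a Wegner estimate for many trajectories at once;
\item[\it Step 5] makes the bound uniform in $X$.
\end{description}

\begin{proof}
It suffices to work on the event $\|v\|\le\Gamma$, for a fixed integer $\Gamma$. Write $T=T_R$. Until the end of Step 5 we fix $X$. By stationarity we may start trajectories from $\mu_R^X$ at time $-1$ and follow them on $[-1,T+1]$. The operator $H$ is still taken on $[0,T]$.

\smallskip
{\it Step 1 (Non-recurrence).}
Write $\theta_j(t):=\theta(D_jx(t))$, and similarly $\Theta_j$ and $\Xi_j$. A \emph{point} is a pair $(j,t)\in Q_{L+\ell}\times[-1,T+1]$. The sites in $Q_{L-\ell/2}$ are called \emph{active}, as are the points in $Q_{L-\ell/2}\times[0,T]$. A $C^1$ path is \emph{regular} if
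\begin{itemize}
\item[(R1)] $|\dot x|_\infty<\ell^{1/50}$, and $|\dot\Theta_j^\alpha|<\ell^{1/50}$ at all points and for all $\alpha$;
\item[(R2)] each active site $i$ has an index $\alpha(i)$ with $|\dot\Theta_i^{\alpha(i)}|>\ell^{-1/4}$ on $[-1,T+1]$;
\item[(R3)] $|\theta_i(t)-\theta_j(t')|>\ell^{-1/2}$ for every active point $(i,t)$ and every point $(j,t')$ such that $j\ne i$ or $|t-t'|\ge\ell^{-1/4}$.
\end{itemize}
Two paths are \emph{compatible} if the label of every active point of either path has distance more than $\ell^{-1/2}$ from the labels of all points of the other. These conditions are open in the $C^1$ topology. We claim that, for each fixed $v$ with $\|v\|\le\Gamma$,
\begin{equation}\label{regular}
\mu_R^X(\text{not regular})\le L^{-20}\,,\qquad(\mu_R^X\otimes\mu_R^X)(\text{not compatible})\le L^{-20}\,.
\end{equation}

Let $u\in\R^d$ be the gradient of $\Theta_j^\alpha$ with respect to the moving atoms, so that $\ddot\Theta_j^\alpha=u\cdot F^R$. Its entries are $\mathcal O(\ell^{-3/2})$, and its extension by zero jumps across $\mathcal O(\ell^2)$ bonds. A term of range $\ell'$ contributes to $u\cdot(\Hess V_R^X)u$ only if its cube contains one of these bonds. Therefore
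\[
|u\cdot(\Hess V_R^X)u|\le C\sum_{\ell'}(\ell')^{-a}\,\ell^2(\ell')^3\,\ell^{-3}\le C/\ell\,.
\]
Shifting the integration variable, as in the Mermin--Wagner argument, gives
\[
1=\E\, e^{-\beta(V_R^X(x+\lambda u)-V_R^X(x))}\ge e^{-C\lambda^2/\ell}\,\E\, e^{\beta\lambda u\cdot F^R}\,.
\]
With $\lambda=\pm\sqrt\ell/\beta$ we obtain $\E\exp(\sqrt\ell\,|\ddot\Theta_j^\alpha|)\le C$. By stationarity and Jensen's inequality, the time average of $|\ddot\Theta_j^\alpha|$ exceeds $\ell^{-49/100}$ with probability at most $C\exp(-\ell^{1/100})$.

Put $P_j:=\dot\Theta_j(-1)$, and recall that $T\le\ell^{1/100}$. Outside an event whose probability is smaller than any power of $1/L$, we have at all points
\begin{equation}\label{free}
|\dot\Theta_j(t)-P_j|_\infty\le\ell^{-2/5}\,,\qquad|\Theta_j(t)-\Theta_j(-1)-(t+1)P_j|_\infty\le\ell^{-2/5}\,.
\end{equation}
The same is true of (R1), since the momenta and the $P_j^\alpha$ are Gaussian with variance at most $1/\beta$, and the forces are bounded. For active $i$ the $P_i^\alpha$ are independent with variance $1/\beta$. Given \eqref{free}, condition (R2) fails only if $|P_i|_\infty\le2\ell^{-1/4}$ for some active $i$. This has probability at most $CL^3\ell^{-m/4}$.

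To verify (R3), assume (R1) and \eqref{free}, and fix an active $i$ and a site $j$. For each $\alpha$ consider the union of the four cubes $i+U_\alpha^\pm$ and $j+U_\alpha^\pm$. A cube meets at most eight disjoint cubes of the same size, so each union meets at most $32$ others. We can thus select at least $m/33$ indices $\alpha$ whose unions are disjoint.

Suppose that (R3) fails with $|t-t'|\ge\ell^{-1/4}$. After rounding $t$ and $t'$ to the grid $\ell^{-1}\Z$, we have $|t-t'|\ge\ell^{-1/4}/2$, and each of the numbers
\[
\Theta_i^\alpha(-1)-\Theta_j^\alpha(-1)+(t+1)P_i^\alpha-(t'+1)P_j^\alpha
\]
is within $3\ell^{-2/5}$ of an integer. Given $x(-1)$, these numbers are independent Gaussian variables for the selected $\alpha$. For $k\in i+U_\alpha^\pm$, the coefficient of $p_k^1(-1)$ has modulus
\[
(2n_\ell)^{-1/2}|t+1-\varsigma(t'+1)|\ge(2n_\ell)^{-1/2}\min(1,|t-t'|)\,,\qquad\text{with some }\varsigma\in\{0,\pm1\}\,.
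\]
The standard deviations are therefore at least $\ell^{-1/4}/C$. The probability is at most $(C\ell^{-3/20})^{m/33}\le C\ell^{-m/220}$.

Suppose instead that (R3) fails with $j\ne i$ and $|t-t'|<\ell^{-1/4}$. By (R1), there is one grid time at which all $\Xi_i^\alpha-\Xi_j^\alpha$ are within $\ell^{-1/5}$ of an integer. This difference contains the variable $x^1_{i+k_\alpha^+}$ with coefficient $1$ or $2$, and that variable does not occur for the other selected indices. The joint conditional density of these variables has a Lipschitz logarithm, because the forces are bounded. It is thus comparable to a constant on each unit cube, and the probability is at most $(C\ell^{-1/5})^{m/33}\le C\ell^{-m/220}$.

The last argument also bounds the probability that, at a grid time, $\Xi_i$ is within $\ell^{-1/5}$ of a prescribed value modulo one. After conditioning on the other path, this treats compatibility. There are at most $L^7$ choices of two sites and two grid times, and $\ell^{-m/220}\le L^{-36}$. This proves \eqref{regular}.

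\smallskip
{\it Step 2 (A variation that preserves the path).}
Let $x$ be a regular path, not necessarily a trajectory, which is of class $C^{s+1}$ on $[-1/2,T+1]$ and satisfies there
\begin{equation}\label{smooth}
|\partial_t^kx|_\infty\le\ell^k\,,\qquad1\le k\le s+1\,.
\end{equation}
Call an index $n$ \emph{used} if $\mathrm{supp}\,\chi_n$ contains the label of an active point $(i,t_n)$, and take the earliest such $t_n$. By (R3), every point with label in this support belongs to the same atom $i$, and its time lies in
\[
I_n:=[t_n-\ell^{-1/4},\,t_n+\ell^{-1/4}]\,.
\]
Put $\alpha_n:=\alpha(i)$. By (R1) and (R2), the clock $\Theta_i^{\alpha_n}$ maps $I_n$ diffeomorphically onto an arc of $\R/\Z$ that contains the $\ell^{-1/2}$-neighbourhood of $\Theta_i^{\alpha_n}(t_n)$. Define $Y_n$ on this arc by $Y_n(\Theta_i^{\alpha_n}(t))=D_ix(t)$, and set
\[
\varphi(y):=\sum_{n\text{ used}}\chi_n\big(\theta(y)\big)\sum_\iota\Big(1-\cos\big(y_\iota-Y_{n,\iota}(\Theta^{\alpha_n}(y))\big)\Big)\,.
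\]

Expand the cosine, and multiply $\cos Y_{n,\iota}$ and $\sin Y_{n,\iota}$ by a cutoff that is supported in the arc and equals one within distance $2/\ell$ of $\Theta_i^{\alpha_n}(t_n)$. This does not change $\varphi$. It shows that $\varphi$ is the change of $\sigma w_\ell$ caused by adding an element $\hat\varphi\in\mathcal H$ to $\xi$, and that $\hat\varphi$ involves only used indices. By \eqref{smooth} and (R2), the functions just constructed have $C^{s+1}$ norms at most $C\ell^{cs}$. Hence
\begin{equation}\label{cm}
\|\hat\varphi\|_{\mathcal H}\le L^c\,.
\end{equation}

The corresponding change of $V_R^X$ is $\phi(x):=\sum_{j\in Q_{L+\ell}}\varphi(D_jx)$. Whenever a label of the path lies in the support of a used $\chi_n$, the arguments of the corresponding cosines vanish. Therefore
\begin{equation}\label{noforce}
\nabla\phi(x(t))=0\,,\qquad-1\le t\le T+1\,.
\end{equation}
At active points the used $\chi_n$ sum to one. For $t\in[0,T]$, and $u\in\R^d$ extended by zero, this gives
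\begin{equation}\label{form}
\mathcal Q_t(u):=u\cdot\Hess\phi(x(t))\,u=\sum_{i\text{ active}}\big|D_i(u-\gamma_i\dot x)\big|^2\,,\qquad
\gamma_i:=\frac{\Theta^{\alpha(i)}(D_iu)}{\dot\Theta_i^{\alpha(i)}}\,,
\end{equation}
with the Euclidean norm over $Q_\ell$. In particular $\Hess\phi\ge0$ and $(\Hess\phi)\dot x=0$. Finally, $\phi$ vanishes in a neighbourhood of every path compatible with $x$, and two compatible paths use different indices.

\smallskip
{\it Step 3 (Small eigenvalues move).}
We first show that
\begin{equation}\label{transversal}
\mathrm{dist}\big(u,\R\dot x(t)\big)\le L^c\,\mathcal Q_t(u)^{1/2}\,.
\end{equation}
Let $i$ and $i'$ be neighbouring active sites. The clock $\Theta_i^{\alpha(i)}$ has weights with sum zero and Euclidean norm one, supported in $i'+Q_\ell$. Applying it to $u-\gamma_{i'}\dot x$ and using (R2) gives
\[
|\gamma_i-\gamma_{i'}|\le\ell^{1/4}\mathcal Q_t(u)^{1/2}\,.
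\]
Hence all $\gamma_i$ are within $L^c\mathcal Q_t(u)^{1/2}$ of $\gamma_0$. Every nearest neighbour bond of $Q_{L+1}$ lies in $i+Q_\ell$ for some active $i$. The differences of $u-\gamma_0\dot x$ across these bonds are thus at most $L^c\mathcal Q_t(u)^{1/2}$. Since $u-\gamma_0\dot x$ vanishes outside $Q_L$, we obtain \eqref{transversal}.

It remains to treat the tangential direction. Let $H=-\partial_t^2-S(t)$, with any continuous symmetric matrix $S$. Suppose that $\|H\dot x\|_{L^2}\le\zeta$, where $H$ acts as a differential expression. Let $u$ be a real normalized Dirichlet eigenfunction with eigenvalue $|\lambda|\le\zeta$, and put $q^2:=\int_0^T\mathcal Q_t(u)\dd t$.

Write $u=\gamma(t)\dot x+u^\perp$ with $u^\perp\cdot\dot x=0$. Then $\gamma(0)=\gamma(T)=0$, and $\|u^\perp\|_{L^2}\le L^cq$ by \eqref{transversal}. The Wronskian
\[
\Omega:=\dot u\cdot\dot x-u\cdot\ddot x=\dot\gamma\,|\dot x|^2-2u^\perp\cdot\ddot x
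\]
satisfies $\dot\Omega=-\lambda u\cdot\dot x+u\cdot H\dot x$. In the Euclidean norm we have $\ell^{-1/4}\le|\dot x|\le L^c$ and $|\ddot x|\le L^c$. Consequently $|\Omega(t)-\Omega(0)|\le L^c\zeta$, and
\[
\big\|\dot\gamma-\Omega(0)|\dot x|^{-2}\big\|_{L^1}\le L^c(\zeta+q)\,.
\]
Since $\int_0^T\dot\gamma\dd t=0$, it follows that $\|\dot\gamma\|_{L^1}\le L^c(\zeta+q)$, and then $1=\|u\|_{L^2}\le L^c(\zeta+q)$. There is thus an absolute constant $c_1$ such that
\begin{equation}\label{moves}
\zeta\le L^{-c_1}\quad\Longrightarrow\quad q\ge L^{-c_1}\,.
\end{equation}

\smallskip
{\it Step 4 (The Wegner estimate).}
Let $\zeta\le L^{-c_1}$, and call a path \emph{resonant} if $\gap(H)<\zeta$. Fix all components of $w$ except $w_\ell$, and fix $N$ initial points at time $-1$. Let $\mathcal E$ be the event that $\|v\|\le\Gamma$ and that the $N$ trajectories are regular, pairwise compatible and resonant. We claim that
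\begin{equation}\label{wegner}
\PP(\mathcal E)\le(L^{c_2}\zeta)^N
\end{equation}
with an absolute constant $c_2$, where the probability is over $w_\ell$.

In order to condition on the paths, we replace the equation of motion by
\[
\ddot x(t)=-\nabla V_R^X\big(x(t-\delta)\big)\,,\qquad x(t):=x(-1)\text{ for }t<-1\,,
\]
with a small delay $\delta>0$. On each interval of length $\delta$, the solution is determined by the forces along the preceding arc. These forces are continuous affine functionals of $\xi$. The $N$ delayed paths are therefore found in finitely many rounds, and each round observes linear functionals of $\xi$ that are determined by the earlier rounds.

Conditioning a Gaussian measure on linear functionals gives a Gaussian measure whose Cameron--Martin space is their common kernel, with the same norm. By induction over the rounds, given all observations, $\xi$ is Gaussian with the Cameron--Martin space $\mathcal H_0\subset\mathcal H$ of those elements that produce no force along any of the $N$ paths.

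Suppose that the observed paths $x^1,\dots,x^N$ are regular and pairwise compatible and satisfy \eqref{smooth}. By Step 2, and \eqref{noforce} in particular, they determine orthogonal elements $\hat\varphi^1,\dots,\hat\varphi^N\in\mathcal H_0$. Conditionally we can thus write
\[
\xi=\xi'+\sum_{r=1}^NZ_r\,\hat\varphi^r/\|\hat\varphi^r\|_{\mathcal H}\,,
\]
where the $Z_r$ are independent standard normal variables, independent of $\xi'$. Condition also on $\xi'$. The Jacobi operator along the $r$-th path then depends only on $Z_r$:
\[
H^r(Z_r)=H^r(0)-Z_r\,\Hess\phi^r\big(x^r(t)\big)/\|\hat\varphi^r\|_{\mathcal H}\,.
\]
By \eqref{form}, $H^r\dot x^r$ does not depend on $Z_r$. Suppose that its $L^2$ norm is at most $\zeta$ for every $r$.

The ordered eigenvalues $\lambda_k(Z_r)$ are Lipschitz and nonincreasing. By the Hellmann--Feynman formula, \eqref{cm} and \eqref{moves}, we have $\lambda_k'\le-L^{-c}$ at almost every point where $|\lambda_k|\le\zeta$. Hence $\{|\lambda_k|\le\zeta\}$ is an interval of length at most $L^c\zeta$. When $\|v\|\le\Gamma$ the Hessian has norm at most $C$, and comparison with $-\partial_t^2$ shows that only the first $L^4$ eigenvalues can lie in $[-1,1]$. Resonance therefore forces $Z_r$ into a set of measure at most $L^{c_2}\zeta$, and this set does not depend on the other $Z_{r'}$. The conditional probability that $\|v\|\le\Gamma$ and all $N$ paths are resonant is at most $(L^{c_2}\zeta)^N$.

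Now let $\delta\to0$ for a fixed $w_\ell\in\mathcal E$. The delayed paths converge to the trajectories in $C^2([-1,T+1])$ and in $C^3([0,T])$, and $H\dot x=0$ along a trajectory. For small $\delta$ the delayed paths are thus regular, compatible and resonant, with $\|H\dot x\|_{L^2}\le\zeta$. They satisfy \eqref{smooth} by (R1) and repeated differentiation of the delay equation, once $\delta<1/(4s)$. Fatou's lemma gives \eqref{wegner}.

\smallskip
{\it Step 5 (Uniformity in the boundary condition).}
Take $N:=L^5$ and $\zeta:=L^{-c_1-c_2-3}$, and put $\pi(v,X):=\mu_R^X(\text{resonant})$. Suppose that $\|v\|\le\Gamma$ and $\pi(v,X)\ge L^{-2}$.

By \eqref{regular} and Markov's inequality, all trajectories outside a set of measure $2L^{-10}$ are regular and are compatible with all but a fraction $L^{-10}$ of the trajectories. Draw $N$ independent initial points from $\mu_R^X$, one after another. The probability that their trajectories are regular, resonant and pairwise compatible is at least
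\[
\big(L^{-2}-(N+1)L^{-10}\big)^N\ge(L^{-2}/2)^N\,.
\]

Let $\mu'$ be the Gibbs measure obtained from $\mu_R^X$ by omitting the terms of range $\ell$. These terms are bounded by $CL^3\ell^{-a}\le C/L$, so $\mu_R^X\le2\mu'$. Since $\mu'$ does not depend on $w_\ell$, we may integrate \eqref{wegner} over initial points distributed by $(\mu')^{\otimes N}$. Fubini's theorem gives
\[
\PP\big(\|v\|\le\Gamma,\ \pi(v,X)\ge L^{-2}\big)\le\frac{(2L^{c_2}\zeta)^N}{(L^{-2}/2)^N}\le(4/L)^{L^5}\,.
\]

The boundary conditions in the theorem have an $e^{-L}$-net with at most $e^{CL^4}$ elements. By the Borel--Cantelli lemma, almost surely on $\{\|v\|\le\Gamma\}$, we have $\pi(v,X)<L^{-2}$ for all large $R$ and all $X$ in the net. If $|X'-X|_\infty\le e^{-L}$, then $\mu_R^{X'}\le2\mu_R^X$. By Gronwall's inequality, the Jacobi operators of two trajectories with the same initial point then differ in norm by at most $Ce^{CT-L}<\zeta/2$. Hence
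\[
\mu_R^{X'}\big(\gap(H)\le\zeta/2\big)\le2L^{-2}\,,
\]
which proves the theorem with $b_1:=c_1+c_2+4$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:mainproof}

There are four steps:
\begin{description}
\item[\it Step 1] reduces finite range dynamics to the cube $Q_L$;
\item[\it Step 2] verifies the assumptions of Lemma~\ref{lem:shadow};
\item[\it Step 3] compares two force fields at one scale;
\item[\it Step 4] sums over the scales.
\end{description}

\begin{proof}
Fix $w$ as in Theorem~\ref{thm:gap}, and enlarge $M$ so that $\|F_0^R\|_{C^2}\le M$ for all $R$. Write $\langle g\rangle_{G,\tau}$ for the expectation of $g$ under the dynamics \eqref{approx} with force $G$, started from $\mu$.

Let $R$ be dyadic and large, let $T=T_R$, and let $g$ be a path observable on $Q_R\times[0,T]$. Let $G$ be an approximate force field of range $4R$ with $\|G_0\|_{C^2}\le M$, and let $\Delta_0>0$ satisfy
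\[
\Delta_0\ge\big(\E_\mu|G_0-F_0^R|\big)^{1/2}+\tau\,.
\]
In Steps 1--3 we prove, with an absolute constant $b$, that
\begin{equation}\label{onescale}
|\langle g\rangle_{G,\tau}-\langle g\rangle_{F^R,0}|\le C\big(R^{-1}+R^b\Delta_0\big)\,.
\end{equation}
We may assume that $\Delta_0\le1$.

\smallskip
{\it Step 1 (Finite speed of propagation).}
This is the classical iteration of \cite{MPPT}. Compare the infinite dynamics with the dynamics in which the atoms outside $Q_L$ stay at their initial positions $X$. Let $d_k(t)$ be the largest difference of the positions in $Q_{L-4kR}$. The forces are bounded and Lipschitz, so
\[
d_0(t)\le CT^2\,,\qquad d_{k+1}(t)\le C\int_0^t(t-t')\,d_k(t')\,\nu_\tau(\mathrm dt')\,.
\]
For $\lambda\ge1$ we have $\int_0^t(t-t')e^{-\lambda(t-t')}\nu_\tau(\mathrm dt')\le C/\lambda$. Taking $\lambda$ to be a large constant gives $d_k(t)\le CT^2e^{\lambda t}2^{-k}$. With $k=R/4-2$, the positions and momenta in $Q_R$ differ by at most $Ce^{CT}2^{-R/4}\le1/R$. We may therefore freeze the exterior in both terms of \eqref{onescale}.

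The terms of range greater than $R$ that involve $Q_L$ sum to $\mathcal O(L^3R^{-a})$. Given $X$, the conditional law of $\mu$ thus has the density $1+\mathcal O(R^{6-a})$ with respect to $\mu_R^X$. At the cost of another error $1/R$, we may draw $X$ from $\mu$ and the interior from $\mu_R^X$. We normalize $X$ to vanish at one site of $Q_{2L}\setminus Q_L$. By the moment condition on $\mu$, the bound on $X$ in Theorem~\ref{thm:gap} fails with probability at most $CL^4e^{-L}$.

\smallskip
{\it Step 2 (Local errors and the condition number).}
Consider both forces as maps of $\R^d$, and put
\[
e(x):=|(G-F^R)(x)|_\infty+\|(G-F^R)'(x)\|\,.
\]
For a component $u$ of $G-F^R$ and a coordinate vector $\mathbf e$, Taylor's formula gives
\[
|\partial_{\mathbf e}u(x)|\le\big(|u(x+\Delta_0\mathbf e)|+|u(x)|\big)/\Delta_0+C\Delta_0\,.
\]
A shift by $\Delta_0\mathbf e$ changes $\mu$ by a bounded factor, since the forces are bounded. By translation invariance we obtain $\E_\mu[e]\le L^c\Delta_0$. The measure $\mu_R^X$ is invariant under the frozen dynamics of $F^R$. By Markov's inequality and Theorem~\ref{thm:gap}, its trajectory satisfies, with probability at least $1-C/L$,
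\begin{equation}\label{good}
\int_0^Te(x(t))\dd t<L^c\Delta_0\,,\qquad\max_{t\le T}|p(t)|_\infty<L\,,\qquad\gap(H)>L^{-b_1}\,.
\end{equation}
For fixed $X$ and $x(0)$, let $\mathcal U$ be the open set of initial momenta for which \eqref{good} holds.

Let $f$ and $\bar f$ be the time one maps for $(F^R,0)$ and $(G,\tau)$. Their first and second derivatives are bounded by a constant $C_0$ in the maximum norm. On a subinterval of $[k,k+1]$, the integral of a function against $\nu_\tau-\nu_0$ is at most $C\tau$ times its $C^1$ norm. Apply Gronwall's inequality to the two equations of motion, started at $z(k)$, and to their linearizations. This gives
\[
|\bar f(z(k))-f(z(k))|+\|\bar f'(z(k))-f'(z(k))\|\le C\Big(\int_k^{k+1}e(x(t))\dd t+\tau L\Big)\le L^c\Delta_0=:\Delta\,.
\]
The same bound holds for the two solutions at intermediate times.

A tangent vector $\mathbf u$ at the orbit defines a function $u$ that solves $Hu=0$ on each interval $(k,k+1)$. The vector $\Phi'\mathbf u$ lists the end values of $u$ and the jumps of $(u,\dot u)$ at the integers. Subtract a piecewise cubic function with the same end values and jumps, and with coefficients $\mathcal O(|\Phi'\mathbf u|_\infty)$. The difference lies in the domain of $H$, so \eqref{good} gives $\|u\|_{L^2}\le L^c|\Phi'\mathbf u|_\infty$. Since $|\ddot u|\le C|u|$ on each interval, the $L^2$ norm also controls $u$ and $\dot u$ pointwise. Hence $\|(\Phi')^{-1}\|\le L^c=:\kappa$.

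\smallskip
{\it Step 3 (Comparison at one scale).}
If $16C_0\kappa^2\Delta>1$, then \eqref{onescale} is trivial for a large absolute $b$. Otherwise Lemma~\ref{lem:shadow} gives an injective map $h$ on $\mathcal U$ with $|\det h'|\ge1-L^c\Delta_0$. The $G$-path with initial momentum $h(p)$ stays within $L^c\Delta_0$ of the $F^R$-path with initial momentum $p$. The Maxwell density at $h(p)$ is at least $1-L^c\Delta_0$ times its value at $p$.

Since $g\ge0$, we may restrict the expectation for the $G$-path to $h(\mathcal U)$ and change variables. After averaging over $x(0)$ and $X$, and adding the errors from Step 1, we obtain
\[
\langle g\rangle_{G,\tau}\ge\langle g\rangle_{F^R,0}-C/R-L^c\Delta_0\,.
\]
The same inequality for $1-g$ completes the proof of \eqref{onescale}. The exponent $b$ does not depend on $a$, so we can now set $a_0:=\max(100,2b+5)$.

\smallskip
{\it Step 4 (Summation over scales).}
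Let $R$, $T$ and $\bar F$ be as in the theorem. We may round $R$ up to a dyadic number. Since $\mathcal D_{R,T}\le1$, we may also assume that $R$ is large and that $(1+T)^{13a}\le R$. Then \eqref{scales} gives $T\le T_{R'}$ for every dyadic $R'\ge R$. A path observable $g$ on $Q_R\times[0,T]$ is therefore admissible at all these scales.

By \eqref{tail} and \eqref{onescale} with $G=F^{2R'}$,
\[
|\langle g\rangle_{F^{2R'},0}-\langle g\rangle_{F^{R'},0}|\le C\big((R')^{-1}+(R')^{b+(3-a)/2}\big)\le C/R'\,.
\]
For fixed $T$, Gronwall's inequality and \eqref{tail} give $\langle g\rangle_{F^{R'},0}\to\langle g\rangle_{F,0}$ as $R'\to\infty$. Summation over $R'=R,2R,4R,\dots$ yields
\[
|\langle g\rangle_{F,0}-\langle g\rangle_{F^R,0}|\le C/R\,.
\]
Finally, apply \eqref{onescale} with $G=\bar F$ and $\Delta_0=\sqrt\varepsilon+\tau+CR^{(3-a)/2}$. The triangle inequality gives \eqref{main}.
\end{proof}

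\subsection{Proof of Theorem \ref{thm:rf}}

\begin{proof}
The force of one feature, $f_\omega(x):=-\nabla_{x_0}\sum_ie^{\mathrm i\omega\cdot D_ix}$, satisfies
\[
|f_\omega|\le2|\omega|_1\,,\qquad\|f_\omega\|_{C^2}\le C(1+|\omega|_1)^3\,.
\]
By \eqref{rho} and Chebyshev's inequality, there is a fixed $M$ such that $\|\bar F_0\|_{C^2}\le M$ with probability at least $1-C/K$. The range of $\bar F$ is $2R$.

Put $\widehat v^R:=\sum_{\ell\le R}\widehat v_\ell$. The amplitudes $\hat\eta_k:=K^{-1}(\mathrm d\widehat v^R/\mathrm d\rho)(\omega^k)$ are admissible in \eqref{train}, and they give an unbiased Monte Carlo approximation of $F_0^R$ with variance $\mathcal O(K^{-1})$. By \eqref{tail}, the expected training error is $\mathcal O(K^{-1}+R^{6-2a})$.

To pass to the test error we separate the amplitudes from the data, following \cite{HPSS}. Expand the square in the loss, and bound each $|\eta_k|$ by $\tilde C/K$. The difference between the test and training errors is then bounded by averages over $k$ and $l$ of the absolute sampling errors of functions such as $f_{\omega^k}\cdot f_{\omega^l}$, $f_{\omega^k}\cdot f_{\omega^l}^*$ and $f_{\omega^k}\cdot F_0$. These functions are independent of the data and have bounded second moments, so each sampling error has expectation $\mathcal O(J^{-1/2})$. Hence
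\[
\E[\varepsilon^2]\le C\big(K^{-1}+J^{-1/2}+R^{6-2a}\big)\,,\qquad\E[\sqrt\varepsilon\,]\le C\big(\Delta_*+R^{(3-a)/2}\big)\,.
\]

We may assume that $\Delta_*\le1$ and that $Q_R$ contains the atoms on which $A$ and $B$ depend, since otherwise the claim holds with a large constant. After an affine rescaling, $A(z(t))B(z(0))$ is a path observable. The constant in \eqref{main} is the same for all force fields with the bound $M$. We can therefore take the expectation in \eqref{main} and insert the choice of $R$.
\end{proof}

\begin{remark}
Suppose that $|\mathcal C_{AB}(t)|\le Ct^{-1-\gamma}$ with $\gamma>0$. By Theorem~\ref{thm:rf}, for $T\ge1$ the integral $\int_0^T\bar{\mathcal C}_{AB}\dd t$ approximates the Green--Kubo type integral $\int_0^\infty\mathcal C_{AB}\dd t$ with the expected error $\mathcal O(T^{-\gamma}+T^{13a+1}\Delta_*^{1/(b+1)})$. Optimizing over $T$ gives an algebraic rate. An estimate that is exponential in time gives only a logarithmic rate.
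\end{remark}

\begin{remark}
In \cite{HPSS} the approximate dynamics starts from the Gibbs measure of the network, whereas here it starts from $\mu$, the distribution of the training data. By Step 1 in Section~\ref{sec:mainproof}, another initial law adds to \eqref{main} at most its total variation distance from $\mu$ on a cube of side $\mathcal O(R^2)$. This is a static error, which we do not estimate.
\end{remark}

\begin{remark}
The exponents are large and have not been optimized. The proof uses many-body terms of arbitrarily long range, which typical elements of $\mathcal B$ have, and it does not impose rotational symmetry. It does not decide whether a given potential, such as a pair potential, satisfies \eqref{main}. Nor does it cover a fixed finite molecule, where the clocks of Section~\ref{sec:probe} are not available for arbitrarily long times.
\end{remark}

\end{document}
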